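# Optimization Flow Control with One-Bit Marks: How Many Packets Price Estimation Needs

Claude

*Autonomous unpublished manuscript*

Abstract— **In optimization flow control, a source learns the sum of the prices on its path from one mark bit per packet. We determine, up to constant factors, how many packets this takes in two settings. Consider $h$ links with prices in $[0,1]$ and a worst-case root-mean-square error $\varepsilon$ in the average price. If links keep no record of past marks and receive no feedback during a window, the smallest sufficient window is $\Theta(h\log(1+1/(h\varepsilon^2)))$. The lower bound covers every such scheme, including those that set, clear or invert the bit using hop counts, sequence numbers and shared randomness. If links have unlimited memory and feedback but cannot erase a mark, as with ECN, the answer is $\Theta(\min\{\varepsilon^{-2},\,h\log(1/\varepsilon)/\log h\})$. On the linear network, this is also the number of packets that the best algorithm driven only by such marks needs to find the proportionally fair rate to relative error $\varepsilon$.**

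## I. Introduction

In the duality model of congestion control [10], [12], each link maintains a price and each source responds to the sum of the prices on its path. In practice the source has to estimate this sum from the packets that come back marked. Mehyar, Spanos and Low [13] treated the estimation error as an inexact gradient and derived an attraction region whose size is governed by the error. For a window of $w$ packets they distinguished a quantization error, of order $1/w$, from the fluctuation error of random marking, which is of order $1/\sqrt w$. Their explicit regions for marking use the first alone.

This leaves open how much error is forced by the one-bit channel and how much comes from the choice of marking scheme. REM [4] and RAM [1] mark all packets independently by the same rule, and the optimality results of Adler, Cai, Shapiro and Towsley [1] concern schemes of that kind. Later schemes coordinate the packets of a window, assigning them to particular links or digits of a price [19], [20]. For path tracing, PINT [5] combines overwriting with XOR coding across links. To our knowledge, the only lower bound on price estimation that covers all coordinated schemes is the counting bound, of order $2^{-w}$. That bound is not obviously loose. When a channel matches the function to be computed, structured codes deliver a sum at the cost of a single summand [11], [14].

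We determine the number of packets required, up to constant factors. Without memory of marks or feedback, the least mean squared error in the average price of $h$ links lies between two expressions of the form
$$\text{const}\cdot\frac{2^{-\text{const}\cdot w/h}}{\min\{w,h\}}$$
(Theorem 1). So the fluctuation error cannot be removed when $w\le h$, and coding across links never saves more than a constant factor in packets. We then allow feedback, and obtain tight bounds for marks that cannot be erased (Theorems 2 and 3). These limit the convergence of every flow control algorithm driven only by such marks.

The main idea is to split the error into one term per link, using a filtration that reveals upstream prices together with downstream overwrites. A typical link accounts for only $O(w/h)$ bits of information. At such a link we construct four configurations, none too unlikely, on which the estimate cannot be simultaneously accurate. The reason is that addition and subtraction coincide for bits and differ for prices.

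## II. Basic Model, Assumptions, and Notation

A source uses links $1,\dots,h$, in this order. Link $i$ has a price $p_i\in[0,1]$, known only to itself. The source wants the normalized path price
$$q=\frac1h\sum_{i=1}^h p_i .$$
It sends $w$ packets, each carrying a bit that is initially $0$. Each link applies to each bit one of the four maps of $\{0,1\}$ to itself: *pass*, *invert*, *clear* or *set*. The last two *overwrite* the bit. Acknowledgments return the final bits.

A random seed $\omega$, independent of the prices, is known to everyone. It includes any private coins. In a general *protocol*, the map that link $i$ applies to packet $j$ is a measurable function of

- $i$, $j$, $p_i$ and $\omega$;
- the bits that arrived at link $i$ on earlier packets;
- the final bits of earlier packets.

The last item allows the source to write anything it knows into a read-only header. The source computes an estimate $\hat q\in[0,1]$ from $\omega$ and the final bits. The *error* of the protocol is
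$$\sup_{p\in[0,1]^h}\big(\mathbb E(\hat q-q)^2\big)^{1/2}.$$

Each result uses some of the following assumptions.

**M1** (no memory of marks): The choice of map does not depend on the bits that arrived on earlier packets.

**M2** (no feedback): The choice of map does not depend on the final bits of earlier packets.

**M3** (no erasure): Only *pass* and *set* are used.

M1 and M2 together describe one window sent through routers without per-flow state. M3 is the rule obeyed by ECN marks. Some restriction is needed for the path length to matter much. Links that keep a carry bit for each flow and rewrite freely can add their prices serially, reaching error $\varepsilon$ with $O(\log(h/\varepsilon))$ packets.

Logarithms and entropies are in base 2, and the constants in $O,\Omega,\Theta$ are absolute. We write $u|_A$ for the restriction of $u\in\mathbb F_2^w$ to a set $A$ of packets. Two simple facts will be used several times.

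*Sampling.* Let the seed select a uniformly random link for each packet, and let that link set the bit with probability equal to its price. The fraction of marked packets has mean squared error at most $1/(4w)$. This protocol satisfies M1–M3.

*Grouping.* Let $k\le h$. Form $k$ consecutive groups of $\lfloor h/k\rfloor$ links, with a common price in each group. Give the leftover links price zero and attach them to the last group. A group acts as a single link, and each of M1–M3 is preserved. Since $k\lfloor h/k\rfloor\ge h/2$, error $\varepsilon$ on $h$ links yields error at most $2\varepsilon$ on $k$ links.

## III. Estimation Error as a Sum of Local Errors

Assume M1 and M2. Let the prices $P_1,\dots,P_h$ be independent and uniform on $[0,1]$. A lower bound on the resulting mean squared error that holds for every fixed seed also bounds the worst case. We therefore fix $\omega$.

Link $i$ with price $p$ acts on the whole window by a map $g_i(p):\mathbb F_2^w\to\mathbb F_2^w$. This map zeroes the coordinates in a set $S_i(p)$, the packets that the link overwrites, and then adds a vector $b_i(p)$. Define a forward and a backward sequence:
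$$U_0=0,\qquad U_i=g_i(P_i)U_{i-1},$$
$$A_h=\{1,\dots,w\},\qquad A_{i-1}=A_i\setminus S_i(P_i).$$
Thus $U_i$ is the window as it leaves link $i$, and $A_i$ is the set of packets that no later link overwrites. The variables $A_i$, $P_i$ and $U_{i-1}$ depend on disjoint sets of prices, so they are independent.

**Lemma 1:** There are functions $\varphi_0,\dots,\varphi_h$ such that the local errors
$$e_i(A,p,u)=p+\varphi_i\big(A,(g_i(p)u)|_A\big)-\varphi_{i-1}\big(A\setminus S_i(p),\,u|_{A\setminus S_i(p)}\big)\tag{1}$$
satisfy
$$h^2\,\mathbb E(\hat q-q)^2\ \ge\ \sum_{i=1}^h\sigma_i^2,\qquad \sigma_i^2:=\mathbb E\,e_i(A_i,P_i,U_{i-1})^2 .$$

*Proof.* Let $Z=\sum_kP_k-h\hat q$ and $\mathcal F_i=\sigma(P_1,\dots,P_i,A_i)$. These $\sigma$-fields increase, because $A_{i-1}$ is a function of $A_i$ and $P_i$.

The final window $U_h$ is a function of $U_i|_{A_i}$ and $P_{i+1},\dots,P_h$. The conditional law of these later prices given $\mathcal F_i$ depends only on $A_i$. Hence
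$$\mathbb E[Z\mid\mathcal F_i]=P_1+\dots+P_i+\varphi_i(A_i,U_i|_{A_i})$$
for some $\varphi_i$, which we set to zero at arguments of probability zero. The increments of this martingale are $e_i(A_i,P_i,U_{i-1})$. They are orthogonal, so their second moments sum to at most $\mathbb EZ^2$. ■

We charge link $i$ with the quantity
$$J_i=I\big(P_i\,;\,A_{i-1},\,U_i|_{A_{i-1}}\big)+2\,\mathbb E|A_i\setminus A_{i-1}| .\tag{2}$$

**Lemma 2:** $\sum_iJ_i\le 8w$.

*Proof.* The sets $A_i\setminus A_{i-1}$ are disjoint, so the second terms in (2) sum to at most $2w$. For the first term, abbreviate
$$A=A_i,\quad B=A_{i-1},\quad P=P_i,\quad U=U_{i-1},\quad V=U_i,$$
and split it as $I(P;B)+I(P;V|_B\mid B)$.

*a) The overwritten set:* Let $\rho_{ij}=\Pr(j\in S_i(P_i))$ and $a_{ij}=\Pr(j\in A_i)$. The set $A$ is independent of $P$ and is the union of $B$ and $A\cap S_i(P)$. With $H_2$ the binary entropy function, it follows that
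$$H(A)=H(A\mid P)\le H(B\mid P)+\sum_j\rho_{ij}H_2(a_{ij}).$$
We have $H_2(a)\le2\sqrt a$, $\ a_{i-1,j}=(1-\rho_{ij})a_{ij}$ and $1-\sqrt{1-\rho}\ge\rho/2$. Therefore
$$I(P;B)\le H(A_{i-1})-H(A_i)+4\sum_j\big(\sqrt{a_{ij}}-\sqrt{a_{i-1,j}}\big).$$
The sum over $i$ telescopes and is at most $w+4w=5w$.

*b) The surviving bits:* Put $\Phi_i=H(U_i|_{A_i}\mid A_i)\in[0,w]$. On $B$ we have $V=U+b_i(P)$, and $U$ is independent of $(B,P)$. Hence
$$H(V|_B\mid B,P)=H(U|_B\mid B)=\Phi_{i-1}.$$
For a deterministic set $C$, let $\pi_C$ be the unconditional law of $V|_C$. Then
$$H(V|_B\mid B)\le\mathbb E\log\frac1{\pi_B(V|_B)}\le\mathbb E\log\frac1{\pi_A(V|_A)}=\Phi_i .$$
The first step is Gibbs' inequality, the second uses $B\subseteq A$, and the third uses the independence of $V$ and $A$. Thus $I(P;V|_B\mid B)\le\Phi_i-\Phi_{i-1}$, which sums to at most $w$. ■

## IV. The Minimal Error of a Window

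**Definition:** $\mathcal E(w,h)$ is the infimum of the squared error over all protocols with $w$ packets and $h$ links that satisfy M1 and M2.

**Theorem 1:** There is an absolute constant $c_0>0$ such that, for all $w,h\ge1$,
$$c_0\,\frac{2^{-144w/h}}{\min\{w,h\}}\ \le\ \mathcal E(w,h)\ \le\ 4\,\frac{2^{-2w/h}}{\min\{w,h\}} .\tag{3}$$
Consequently, for $0<\varepsilon\le1/4$, the smallest window that allows error $\varepsilon$ under M1 and M2 is
$$\Theta\Big(h\log\Big(1+\frac1{h\varepsilon^2}\Big)\Big).\tag{4}$$

*Proof.* Steps a)–c) show that every link satisfies
$$\sigma_i^2\ge2^{-18J_i-22}.\tag{5}$$
Fix $i$. Use the abbreviations of Lemma 2, and drop the index $i$ from $g,S,b,e,\sigma,J$.

*a) Redrawing the price:* Given $(A,P,U)$, draw $X$ from the conditional law of $P$ given $B$. Then $U$ is independent of $(A,B,X)$, and $A$ is independent of $(X,U)$ given $B$. Moreover, $(X,B,U)$ has the same law as $(P,B,U)$. In particular, $X$ is uniform and $S(X)\cap B=\emptyset$ almost surely.

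Define the finite-valued variable
$$K=\big(A,\ B,\ S(X)\cap A,\ (g(X)U)|_A\big).$$
By the properties just listed,
$$I\big(X;A,B,(g(X)U)|_B\big)=I\big(X;B,(g(X)U)|_B\big)=I(P;B,V|_B).$$
The rest of $K$ consists of the subset $S(X)\cap A$ of $A\setminus B$ and the bits of $g(X)U$ on $A\setminus B$. Given $A$ and $B$, it takes at most $4^{|A\setminus B|}$ values. Therefore
$$I(X;K)\le J.\tag{6}$$

*b) Four configurations:* Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $K$. The two prices overwrite the same packets of $A$, so we can put
$$C=A\setminus S(X)=A\setminus S(X').$$
Also $(g(X)U)|_A=(g(X')U')|_A$. This says that $b(X)=b(X')$ on $A\setminus C$, and that $U+b(X)=U'+b(X')$ on $C$.

Over $\mathbb F_2$ the last equation is the same as $U+b(X')=U'+b(X)$ on $C$. So we also have
$$(g(X')U)|_A=(g(X)U')|_A .$$
Write $\Delta=\varphi_{i-1}(C,U'|_C)-\varphi_{i-1}(C,U|_C)$. By (1),
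$$e(A,X,U)-e(A,X',U')=X-X'+\Delta,$$
$$e(A,X',U)-e(A,X,U')=X'-X+\Delta .$$
Subtracting gives, almost surely,
$$2(X-X')=e(A,X,U)-e(A,X',U')-e(A,X',U)+e(A,X,U').\tag{7}$$

*c) Change of measure:* Let $\mu$ be the law of $(A,P,U)$, which is a product law. In each of the four triples in (7), the price is uniform and the other two entries have the joint law of $(A,U)$. The relative entropy of the triple with respect to $\mu$ is therefore the mutual information between its price and its other two entries. By (6),
$$I(X;A,U)=I(X;A)\le J,$$
$$I(X';A,U)\le I(X';K,U)=I(X';K)\le J .$$
The other two triples follow by symmetry. Likewise, the relative entropy of $(X,X')$ with respect to the uniform law on $[0,1]^2$ is $I(X;X')\le J$.

For any laws $\nu,\lambda$ and any event $E$, data processing gives
$$D(\nu\|\lambda)\ge\nu(E)\log\frac1{\lambda(E)}-1 .$$
Set $\delta=2^{-6(J+1)}$. If $D(\nu\|\lambda)\le J$ and $\lambda(E)\le\delta$, then $\nu(E)\le1/6$.

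Markov's inequality gives $\mu(|e|>\sigma/\sqrt\delta)\le\delta$. Two independent uniform variables are within $\delta/2$ of each other with probability at most $\delta$. A union bound over five events now shows that, with probability at least $1/6$, we have $|X-X'|\ge\delta/2$ and all four terms on the right of (7) are at most $\sigma/\sqrt\delta$ in absolute value. Hence $\delta\le4\sigma/\sqrt\delta$, that is, $\sigma^2\ge\delta^3/16$. This is (5).

*d) Summing over links:* Lemmas 1 and 2, inequality (5) and convexity give
$$\mathcal E(w,h)\ge\frac{2^{-22-144w/h}}{h}\qquad\text{for all }w,h.\tag{8}$$
For $w<h$, grouping gives $\mathcal E(w,h)\ge\mathcal E(w,w)/4\ge2^{-168}/w$. This proves the lower bound in (3).

*e) Achievability:* For $w<h$, use sampling. For $w\ge h$, reserve $m=\lfloor w/h\rfloor$ packets for each link, in the spirit of [19], [20]. The link rounds its price at random, without bias, to a neighboring multiple of $1/(2^m-1)$. It writes the $m$ binary digits of that multiple on its packets. The rounding errors are independent and have variance at most $1/(4(2^m-1)^2)\le4^{-m}$. The mean squared error is thus at most $4^{-m}/h$.

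*f) The window size:* Put $t=1/(h\varepsilon^2)$. By d), error $\varepsilon$ requires both $w=\Omega(\min\{h,ht\})$ and $w\ge h(\log t-22)/144$. Together these give $w=\Omega(h\log(1+t))$. Conversely, sampling with $\lceil ht/4\rceil$ packets suffices when $t\le1$, and the scheme in e) with $h\lceil\frac12\log t\rceil$ packets suffices when $t>1$. ■

The schemes that attain (4) never clear or invert a bit, and they never let two links act on the same packet. All the other freedom in the model is worth at most a constant factor in packets. We have not tried to optimize the constants, and those in the lower bound are large.

Step a) is what makes the bound tight. A link that overwrites about $w/h$ packets can convey about $(w/h)\log h$ bits through their positions, so conditioning on those positions would lose a factor $\log h$. The redrawn price can overwrite packets of $A$ only inside $A\setminus B$, which costs a constant number of bits per packet. This device is adapted from proofs of the sunflower bound [2], [18]. The use of conditionally independent copies follows entropic additive combinatorics [17].

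## V. Marking with Feedback

A running flow control algorithm need not satisfy M2, since the links see a rate that depends on earlier marks. We now drop that assumption.

*Long Paths*

**Theorem 2:** Let $1\le w\le h/12$. Every protocol satisfying M1, and every protocol satisfying M3, has squared error at least $1/(384w)$.

*Proof.* By grouping, it suffices to prove the bound $1/(96w)$ for $k=12w$ links. Fix the seed and take $P$ uniform on $\{0,1\}^k$. We simulate the protocol by adaptively revealing $\mathbb F_2$-linear functions of $P$, using ideas from [6], [7]. The conditional law of $P$ then stays uniform on an affine subspace.

*a) Simulating a packet:* Under M1, scan the links from last to first. If a link overwrites the bit for at least one of its two prices, reveal its price. Stop at the first link that actually overwrites. The final bit is now an affine function of $P$, which we reveal.

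Under M3, scan from first to last. Reveal a link's price if its action depends on that price, and stop once the bit is set. The scan determines the bit arriving at every link, so the next packet can be simulated too.

In either case, revealing a price raises the codimension only if that price is conditionally uniform. The scan then stops with probability at least $1/2$. Each packet therefore raises the expected codimension by at most 3.

*b) The remaining variance:* Consider an affine subspace of codimension $d$. Its nonconstant coordinates fall into classes of coordinates that are equal or complementary. Coordinates in different classes are pairwise independent. There are at least $k-d$ classes, so at least $k-2d$ of them are singletons. Hence $\sum_iP_i$ has conditional variance at least $(k-2d)/4$. The mean squared error in $q$ is therefore at least $(k-6w)/(4k^2)=1/(96w)$. ■

*Marks That Cannot Be Erased*

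Under M3 the packets form a write-once memory that the links use in turn. The rate $(\log h)/h$ below is the one Rivest and Shamir [16] found for writing such a memory $h$ times. Here it governs the computation of a sum, with arbitrary feedback.

**Theorem 3:** Let $h\ge2$ and assume M3. Every protocol with $w$ packets has squared error at least
$$\frac{(h+1)^{-2w/h}}{12h}.\tag{9}$$
For all integers $\beta\ge2$ and $d\ge1$, some deterministic protocol has error at most $\beta^{-d}$ with $d(h+\beta)$ packets. Consequently, for $0<\varepsilon\le1/4$, the least number of packets that allows error $\varepsilon$ is
$$\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac{h\log(1/\varepsilon)}{\log h}\Big\}\Big).\tag{10}$$

*Proof.*

*a) Lower bound:* Fix the seed and take independent uniform prices. Let $T$ record, for each packet, which link marked it first, if any. Then $H(T)\le w\log(h+1)$.

A value $\tau$ of $T$ determines all final bits and all bits arriving at each link. A price vector produces $\tau$ exactly when each link, given those inputs, marks precisely those unmarked packets that $\tau$ attributes to it. So $\{T=\tau\}$ is a product of sets of some measures $m_1,\dots,m_h$.

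A uniform variable on a set of measure $m$ has variance at least $m^2/12$. Thus
$$\operatorname{Var}\Big(\sum_iP_i\,\Big|\,T=\tau\Big)\ge\sum_i\frac{m_i^2}{12}\ge\frac h{12}\Pr(T=\tau)^{2/h}.$$
By Jensen's inequality, the average of the right side is at least $(h/12)2^{-2H(T)/h}$. Dividing by $h^2$ gives (9).

*b) A protocol:* Expand the prices in base $\beta$. For each of the first $d$ positions and each digit value $v$, the source sends packets labeled with that position and value until one returns unmarked. A link with digit $v$ in that position marks the first such packet that reaches it unmarked, and no other packet with that label.

The number of marks equals the number of links with that digit. Each position takes $h+\beta$ packets. The source obtains the exact sum of the truncated prices, so its error is at most $\beta^{-d}$.

*c) The packet count:* If $\varepsilon\ge h^{-1/2}$, then (10) is $\Theta(\varepsilon^{-2})$, because $x/\log x$ increases for $x\ge16$. Sampling attains it. If $\varepsilon<h^{-1/2}$, then (10) is $\Theta(h\log(1/\varepsilon)/\log h)$, and b) with $\beta=h$ attains it.

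Theorem 2 gives $w=\Omega(\min\{h,\varepsilon^{-2}\})$, which matches (10) for $\varepsilon\ge h^{-4}$. For smaller $\varepsilon$ we have $12h\le h^5<\varepsilon^{-5/4}$. Then (9) gives $w\ge\frac38h\log(1/\varepsilon)/\log(h+1)$. ■

Taking $\beta=\lceil h/\log h\rceil$ also identifies the leading constant. Under M3, the best long-run rate at which $\log(1/\varepsilon)$ can grow is $(1+o(1))(\log h)/h$ per packet as $h\to\infty$.

*Conservative Estimates*

Links without memory of marks cannot exceed the order of this rate by rewriting, provided the source never underestimates the price. The proof uses the polynomial method of [8], [9] in the group-ring form of [15].

**Theorem 4:** Let $w\ge h\ge2$ and assume M1. If $\hat q\ge q$ for all prices and seeds, then the error is at least $h^{-O(w/h)}$.

*Proof.* Fix the seed and take prices uniform on $\{1/N,2/N,\dots,1\}$, with $N$ chosen below. Partition the price vectors into cells according to the final bits $y$ and the last link, if any, to overwrite each packet. There are at most $(2h+2)^w$ cells. The estimate is constant on each cell, and each cell has the form
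$$\Big\{p\in G_1\times\dots\times G_h:\ \sum_if_i(p_i)=y\Big\},\qquad f_i:G_i\to\mathbb F_2^w .$$

In the algebra $\mathbb F_2[z_1,\dots,z_w]/(z_1^2,\dots,z_w^2)$, put $\chi(u)=\prod_j(1+z_j)^{u_j}$. These elements form a basis, and $\chi(u+v)=\chi(u)\chi(v)$. Let $d=\lfloor2w/h\rfloor$. The number $Q$ of monomials of degree at most $d$ satisfies
$$Q\le h^d(1+1/h)^w\le(eh^2)^{w/h}.$$
Call $a\in G_i$ *redundant* if there is a set $L\subseteq G_i$ with least element $a$ such that $\sum_{a'\in L}\chi(f_i(a'))$ has no term of degree at most $d$. The low-degree parts of $\chi(f_i(a))$ for the other elements $a$ are linearly independent. So at most $Q$ elements of $G_i$ are not redundant.

Suppose $p$ lies in the cell and has at least $h/2$ redundant coordinates. Choose such a set $L_i$ for each of them, and put $L_i=\{p_i\}$ for the rest. Then
$$\prod_i\sum_{a\in L_i}\chi(f_i(a))=0,$$
since every term has degree greater than $w$. The coefficient of $\chi(y)$ shows that $\prod_iL_i$ contains an even number of points of the cell. It therefore contains one other than $p$. That point has average price at least $q+1/(hN)$, so $\hat q-q\ge1/(hN)$ at $p$.

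For $N\ge Q$, the remaining price vectors number at most $(2h+2)^w2^h(QN)^{h/2}$. This is at most $N^h/2$ if $N=\lceil8Q(2h+2)^{2w/h}\rceil$. Hence $\mathbb E(\hat q-q)\ge1/(2hN)=h^{-O(w/h)}$. ■

## VI. Consequences for Flow Control

*The Quantization Model*

The attraction regions for marking in [13] assume an error of at most $1/(2w)$. Theorem 1 says when a window can deliver the normalized path price this accurately in mean square.

**Corollary 1:** There are absolute constants $c_1,c_2,w_0>0$ such that, under M1 and M2, error $1/(2w)$ is attainable if $w\ge c_2h\log(2h)$ and unattainable if $w_0\le w\le c_1h\log h$.

*Proof.* For $w\ge h$, the upper bound in (3) is at most $1/(4w^2)$ once $4^{w/h}\ge16h(w/h)^2$. This gives the first claim. For the second, take $c_1=1/288$. The lower bound in (3) is $\Omega(1/w)$ for $w\le h$. It is $\Omega(h^{-3/2})$, and hence $\Omega(w^{-3/2})$, for $h\le w\le c_1h\log h$. Both exceed $1/(4w^2)$ for large $w$. ■

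*The Linear Network*

Take $h\ge2$ links of capacity $c$. A long source with utility $\log x_0$ uses all of them. Link $i$ also carries a one-hop source with utility $\theta_i\log x_i$, where $\theta_i\in[1,2]$ is known only to that source and that link. Maximizing total utility gives the proportionally fair rate
$$x_0^*=\frac{c}{1+\sum_i\theta_i}.$$

We allow arbitrary source and link algorithms, with unlimited memory, subject to two conditions. The long source learns about the network only from marks obeying M3. A link and its local source learn about the others only from the long source's rate, headers and marks. In particular, queueing delay is not used as a signal.

**Corollary 2:** Let $0<\varepsilon\le1/12$. Under these conditions, the least number of packets after which the long source can choose a rate $x_0$ with $\mathbb E(x_0/x_0^*-1)^2\le\varepsilon^2$ for every $\theta$ is given by (10).

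*Proof.* Regard link $i$ and its local source as one link with private parameter $p_i=\theta_i-1$. The long source's rate and headers are functions of the seed and earlier acknowledgments. So the algorithms in question are exactly the protocols satisfying M3.

Clipping $x_0$ to the range of $x_0^*$ does not increase its error. We may therefore write $x_0=c/(1+h+h\hat q)$ with $\hat q\in[0,1]$. Then
$$\Big|\frac{x_0}{x_0^*}-1\Big|=\frac{h|\hat q-q|}{1+h+h\hat q}\in\Big[\tfrac13|\hat q-q|,\ |\hat q-q|\Big],$$
and Theorem 3 applies. ■

For comparison, the weighted max-min fair rate of the long source is $c/(1+\max_i\theta_i)$. Bisection finds it to relative error $\varepsilon$ with $\lceil\log(1/\varepsilon)\rceil$ packets for every $h$: each link marks when its weight exceeds the threshold in the header (compare [3]). At high accuracy, proportional fairness on this network thus costs a factor $\Theta(h/\log h)$ more packets than max-min fairness.

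## VII. Conclusion and Future Work

We have found, up to constant factors, the number of one-bit marks needed to estimate a path price in mean square. The answer is (4) for one window through links without memory of marks, and (10) for arbitrary protocols whose marks cannot be erased. In both settings the fluctuation error is unavoidable until the number of packets is comparable to the path length. Beyond that point the error can fall exponentially, but at a rate that vanishes as the path grows.

Several questions remain. Under M1 with feedback, Theorem 2 is tight for $w\le h/12$. For more packets we have only Theorem 4, which needs a conservative estimate and is a factor $\log h$ in packets away from the best scheme we know. The proof of Theorem 1 uses events of probability $2^{-O(w/h)}$, so it does not settle the case of estimates that may be arbitrarily wrong with constant probability. Finally, a $k$-bit field processed bit by bit counts as $k$ packets in Theorem 1, but general operations on such a field are not covered.

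## References

[1] M. Adler, J.-Y. Cai, J. K. Shapiro, and D. Towsley, "Estimation of congestion price using probabilistic packet marking", *Proceedings of IEEE INFOCOM*, 2003.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma", *Annals of Mathematics*, 194(3), 2021.

[3] L. L. H. Andrew, S. V. Hanly, S. Chan, and T. Cui, "Adaptive deterministic packet marking", *IEEE Communications Letters*, 10(11), 2006.

[4] S. Athuraliya, V. H. Li, S. H. Low, and Q. Yin, "REM: active queue management", *IEEE Network*, 15(3), 2001.

[5] R. Ben Basat, S. Ramanathan, Y. Li, G. Antichi, M. Yu, and M. Mitzenmacher, "PINT: probabilistic in-band network telemetry", *Proceedings of ACM SIGCOMM*, 2020.

[6] E. Blais, L.-Y. Tan, and A. Wan, "An inequality for the Fourier spectrum of parity decision trees", arXiv preprint, 2015.

[7] N. H. Bshouty, C. Tamon, and D. K. Wilson, "On learning width two branching programs", *Information Processing Letters*, 65(4), 1998.

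[8] E. Croot, V. F. Lev, and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small", *Annals of Mathematics*, 185(1), 2017.

[9] J. S. Ellenberg and D. Gijswijt, "On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression", *Annals of Mathematics*, 185(1), 2017.

[10] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability", *Journal of the Operational Research Society*, 49(3), 1998.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources", *IEEE Transactions on Information Theory*, 25(2), 1979.

[12] S. H. Low and D. E. Lapsley, "Optimization flow control, I: basic algorithm and convergence", *IEEE/ACM Transactions on Networking*, 7(6), 1999.

[13] M. Mehyar, D. Spanos, and S. H. Low, "Optimization flow control with estimation error", *Proceedings of IEEE INFOCOM*, 2004.

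[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels", *IEEE Transactions on Information Theory*, 53(10), 2007.

[15] F. Petrov, "Combinatorial results implied by many zero divisors in a group ring", arXiv preprint, 2016.

[16] R. L. Rivest and A. Shamir, "How to reuse a 'write-once' memory", *Information and Control*, 55, 1982.

[17] T. Tao, "Sumset and inverse sumset theory for Shannon entropy", *Combinatorics, Probability and Computing*, 19(4), 2010.

[18] T. Tao, "The sunflower lemma via Shannon entropy", *What's New* (blog), 2020.

[19] R. W. Thommes and M. J. Coates, "Deterministic packet marking for congestion price estimation", *Proceedings of IEEE INFOCOM*, 2004.

[20] M. Woldeselassie, R. G. Clegg, and M. Rio, "Forecasting full-path network congestion using one bit signalling", arXiv:1303.6839.
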